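# GLOBAL AND Q-SUPERLINEAR CONVERGENCE OF A PRIMAL-DUAL INTERIOR POINT QUASI-NEWTON METHOD BY COMPONENT-WISE DAMPING OF SLACKS AND MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Wächter and Biegler showed that interior point methods which solve the plain primal-dual Newton system, and use one step size for all primal variables, can fail on a well-posed problem. We show that the plain system can be kept if each component of the step has its own damping factor in $[0,1]$. Our method treats nonconvex problems in slack form. We assume locally Lipschitz first derivatives, bounded primal iterates and full rank of the equality constraint Jacobian. Then every accumulation point of the outer iterates is either a feasible limit of approximate Karush-Kuhn-Tucker points or a stationary point of the infeasibility. If one such point satisfies the standard smoothness, nondegeneracy and second order conditions, the whole sequence converges Q-superlinearly, with safeguarded PSB updates from any symmetric initial matrix. The inner iteration has a complexity bound that is polynomial in the inverse accuracy and depends on norms and Lipschitz constants, but not on the dimensions. The method solves the Wächter-Biegler example from every starting point. An example shows that the slack form cannot be dispensed with.

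## 1. Introduction

We study primal-dual interior point methods for the possibly nonconvex problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad c(x)-s=0,\quad s\ge0, \tag{1.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$, $c:R^n\to R^p$, $m\ge0$ and $p\ge1$. Simple bounds correspond to $c(x)=x$.

Let $A(x)$ and $C(x)$ be the Jacobians of $g$ and $c$, and put $L=f-y^Tg-z^Tc$ and $w=(x,y,s,z)$. The Karush-Kuhn-Tucker (K-K-T) conditions are $r_0(w)=0$ and $s,z\ge0$. The residual and its approximate Jacobian are

$$r_0(w)=\begin{pmatrix}\nabla_xL(x,y,z)\\ g(x)\\ c(x)-s\\ SZe\end{pmatrix},\qquad 
J=\begin{pmatrix}G&-A^T&O&-C^T\\ A&O&O&O\\ C&O&-I&O\\ O&O&Z&S\end{pmatrix}.$$

Here $S=\mathrm{diag}(s)$, $Z=\mathrm{diag}(z)$, $e=(1,\dots,1)^T$, and the symmetric matrix $G$ stands in for $\nabla_x^2L$. With $\hat e=(0,0,0,e)$, the methods that we construct have the following form.

**Algorithm I.** Given $w_0$ with $s_0,z_0>0$, repeat for $k=0,1,\dots$:

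*Step 1.* Choose $\mu_k>0$ and $G_k$, and solve

$$J_k\Delta w_k=-r_0(w_k)+\mu_k\hat e. \tag{1.2}$$

*Step 2.* Choose a diagonal matrix $\Lambda_k$ with entries in $[0,1]$ such that $w_{k+1}=w_k+\Lambda_k\Delta w_k$ has $s_{k+1},z_{k+1}>0$. □

The local theory of such methods was developed by El-Bakry et al. [7] and by Yamashita and Yabe [19]. Yabe and Yamashita [17] derived it from a theory for nonlinear equations in which every component of the step has its own damping factor. They also proved Q-superlinear convergence of the PSB update when the initial point and matrix are accurate. In their analysis the factors are a disturbance that must tend to one, and their three step size rules each apply one factor to all primal variables.

The global theory meets an obstacle. The proofs in [7, 18] need strong assumptions on the generated sequence. Wächter and Biegler [15] gave a well-posed problem on which every method of this type with a common primal step size fails to approach feasibility; see also [5].

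The established remedies change the search direction. They use trust region composite steps [4], penalty terms [6], a modified treatment of the residuals [11], or a restoration phase [16]. Benson, Shanno and Vanderbei [2] considered shifting the slacks, which is not a move along the Newton step. Separate treatment of components occurs in Schiela's pointwise damping for optimal control [12], and in the projected search of Gill and Zhang [9], whose linear system comes from a shifted penalty-barrier function. We know of no earlier proof that damping alone removes the obstacle.

We prove that it does. We assume locally Lipschitz first derivatives, bounded primal iterates, and full row rank of $A$ on the closure of these iterates. Nothing is assumed about the sizes of the directions or multipliers.

1. Every accumulation point of our outer iterates is a feasible limit of approximate K-K-T points or a stationary point of the infeasibility (Theorem 2). This is the kind of guarantee for which the direction is modified in [4, 6].
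2. If one accumulation point satisfies the local assumptions of [17], the whole sequence converges Q-superlinearly (Theorem 3). Only first derivatives are evaluated, and the initial matrix is arbitrary. The Dennis-Moré condition is proved rather than assumed.
3. The inner iteration, used alone, reaches accuracy $\varepsilon$ in polynomially many steps in $1/\varepsilon$. The bound depends on norms and Lipschitz constants but not on $n$, $m$ or $p$ (Corollary 1).

The idea is to stop each slack at a floor $\delta>0$ while the other variables move on. If we could reset $s_i=\max\{c_i(x),\delta\}$ and $z_i=\mu/s_i$, then (1.2) would give a descent direction for the quadratically extended barrier function, a device going back to Haftka and Starnes [10]. Damping cannot in general reach these values. The new ingredient is a majorant of that function which does not increase when each slack and multiplier moves as close to its target as its own Newton segment permits. Alternating a global inner iteration with fast trial steps is familiar from [20], and our estimate for the PSB update is that of [3, 17].

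The results are theoretical. Some damping factors may be zero, $c(x)\ge0$ is not maintained, and the complexity exponents are not optimized.

Section 2 treats a fixed barrier parameter. Sections 3 and 4 prove global and superlinear convergence. Section 5 compares the method with common step sizes and shows why slacks are needed. Throughout, $\|\cdot\|$ is the $l_2$ norm and $u_\pm=\max\{\pm u,0\}$. Scalar functions act on vectors component-wise, and $[a,b]$ is the segment between $a$ and $b$ in either order.

## 2. Component-wise damping for a fixed barrier parameter

Fix $\mu,\delta>0$ with $\rho=\mu/\delta^2\ge1$. Define

$$\sigma(u)=\max\{u,\delta\},\qquad 
\pi(u)=\begin{cases}\mu/u,&u\ge\delta,\\ \rho(2\delta-u),&u\le\delta,\end{cases}\qquad 
P(u)=-\int_\delta^u\pi(v)\,dv .$$

Thus $P$ is the logarithmic barrier, continued quadratically below $\delta$. The function $\pi$ is positive, decreasing and $\rho$-Lipschitz, and

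$$0\le\pi(u)-\rho u_-\le2\mu/\delta,\qquad u_+\pi(u)\le\mu,\qquad P(u)\ge-(\mu/\delta)|u|. \tag{2.1}$$

### 2.1. A majorant for one constraint

In this subsection $s$ and $z$ are scalars. Call $(s,z)$ *admissible* if $s\ge\delta$ and $0<z\le\mu/\delta$. Then $z/s\le\rho$. Put

$$\ell(v)=\frac\mu s+\frac zs(s-v).$$

The linearized complementarity equation says precisely that $z+\Delta z=\ell(s+\Delta s)$. The line $\ell$ meets $\pi$ at $s$ and at $\mu/z$. Moreover,

$$\pi(v)-\ell(v)=\Big(\frac vs-1\Big)\Big(z-\frac\mu v\Big)\quad(v\ge\delta),\qquad \pi(v)\ge\ell(v)\quad(v\le\delta). \tag{2.2}$$

The second statement follows from the first at $v=\delta$ and from $z/s\le\rho$.

Let $\tilde\pi(v)=\pi(v)$ for $v\le\mu/z$, and $\tilde\pi(v)=\ell(v)$ for $v\ge\mu/z$. This function is $\rho$-Lipschitz and satisfies $|\tilde\pi(v)|\le2\mu/\delta+\rho|v|$. Define

$$Q(u;s,z)=P(s)-\int_s^u\tilde\pi(v)\,dv .$$

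By (2.2),

$$Q(u;s,z)-P(u)=\int_{[s,\sigma(u)]}\Big|\frac vs-1\Big|\Big(z-\frac\mu v\Big)_+dv, \tag{2.3}$$

where the integral is unoriented. In particular,

$$P(u)\le Q(u;s,z)\le P(u)+\tfrac12\rho\,(\sigma(u)-s)^2. \tag{2.4}$$

We often use the following fact: the projection of a number $a$ onto a segment lies between $a$ and any point of that segment.

**Lemma 1** *Let $(s,z)$ be admissible, let $\hat s,u\in R$, and put $\hat z=\ell(\hat s)$ and $a=\sigma(u)$. Let $s'$ be the point of $[s,\hat s]$ nearest to $a$, and $z'$ the point of $[z,\hat z]$ nearest to $\mu/a$. Then $(s',z')$ is admissible and*

$$Q(u;s',z')\le Q(u;s,z).$$

*Proof.* Admissibility follows from $s'\in[s,a]$ and $z'\in[z,\mu/a]$.

We have $[s',a]\subset[s,a]$, and $|v/s'-1|\le|v/s-1|$ on $[s',a]$. Hence (2.3) proves the claim when $z'\le z$.

Suppose $z'>z$. Then $z'\le\min\{\hat z,\mu/a\}$, and $\hat z>z=\ell(\mu/z)$ gives $z\hat s<\mu$. We claim that $\hat z\min\{s,\hat s\}\le\mu$. If $s\le\hat s$, this follows from $\hat z\le\ell(s)=\mu/s$. If $\hat s<s$, it follows from

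$$\mu-\hat s\hat z=(s-\hat s)(\mu-z\hat s)/s>0 .$$

Since either $s'\le a$ or $s'\le\min\{s,\hat s\}$, we obtain $z's'\le\mu$. Also $z'a\le\mu$. The integrand in (2.3) for $(s',z')$ therefore vanishes, and $Q(u;s',z')=P(u)\le Q(u;s,z)$. □

### 2.2. The inner iteration

We return to vectors. Write $\ell_i,\tilde\pi_i$ for the functions belonging to $(s_i,z_i)$, and put $(\hat y,\hat s,\hat z)=(y+\Delta y,s+\Delta s,z+\Delta z)$. System (1.2) becomes

$$G\Delta x+\nabla f=A^T\hat y+C^T\hat z,\quad A\Delta x=-g,\quad \hat s=c+C\Delta x,\quad \hat z_i=\ell_i(\hat s_i). \tag{2.5}$$

It has a unique solution when $G$ is positive definite and $A$ has full row rank. The merit function and its directional derivative in $x$ along $\Delta x$ are

$$\Phi(x;s,z,\nu)=f(x)+\nu\|g(x)\|+\sum_iQ(c_i(x);s_i,z_i),$$

$$\Phi'=\nabla f^T\Delta x-\nu\|g\|-\sum_i\tilde\pi_i(c_i)(C\Delta x)_i .$$

**Algorithm D.** Given $\varepsilon\in(0,1]$ and a point whose pairs $(s_i,z_i)$ are admissible, set $\nu=0$ and repeat:

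*Step 1.* Choose a positive definite $G$ and solve (2.5). Set $y\leftarrow\hat y$ and $\nu\leftarrow\max\{\nu,\|\hat y\|\}$.

*Step 2.* Stop if

$$\max\big\{\|\nabla_xL(x,y,\pi(c))\|,\ \|g\|,\ \|s-\sigma(c)\|,\ \|z-\mu/\sigma(c)\|\big\}\le\varepsilon. \tag{2.6}$$

*Step 3.* If $\Phi'>-\frac12\Delta x^TG\Delta x$, set $\alpha=0$ (a *null* iteration). Otherwise (a *serious* iteration), take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$\Phi(x+\alpha\Delta x;s,z,\nu)\le\Phi(x;s,z,\nu)-\tfrac14\alpha\,\Delta x^TG\Delta x .$$

*Step 4.* Set $x\leftarrow x+\alpha\Delta x$. For each $i$, using this new $x$, move $s_i$ to the point of $[s_i,\hat s_i]$ nearest to the target $\sigma(c_i(x))$. Move $z_i$ to the point of $[z_i,\hat z_i]$ nearest to the target $\mu/\sigma(c_i(x))$. □

This is an instance of Algorithm I, and admissibility is preserved by Lemma 1. We assume that a number $K\ge1$ has the following properties.

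**(DA1)** On the unit ball around each primal iterate, $|f|,\|g\|,\|c\|,\|\nabla f\|,\|A\|,\|C\|\le K$, and $\nabla f,A,C$ are $K$-Lipschitz.

**(DA2)** At each iterate, $A$ has full row rank with a pseudoinverse of norm at most $K$, and the eigenvalues of $G$ lie in $[1/K,K]$.

**(DA3)** $\sqrt p\,\mu/\delta\le K$ and $\|s_0-\sigma(c(x_0))\|\le K$.

Condition (DA3) only fixes the size of $K$. In this section, $\kappa$ denotes positive constants that depend on $K$ alone.

**Lemma 2** *Under (DA1)–(DA3), the sum of $\|\Delta x\|^2$ over all serious iterations is at most $\kappa\rho^2$.*

*Proof.* Put $D=S^{-1}Z$ and $b=\mu S^{-1}e+z$. Then $\|D\|\le\rho$, $\|b\|\le2K$ and $\hat z=b-D\hat s$. By (2.5), $\Delta x$ minimizes

$$(\nabla f-C^Tb)^Tv+\tfrac12v^TGv+\tfrac12(c+Cv)^TD(c+Cv)\quad\text{subject to }Av=-g .$$

At the least norm feasible $v$, the value is at most $\kappa\rho$. Hence $\|\Delta x\|^2+\hat s^TD\hat s\le\kappa\rho$. Since $\|D\hat s\|^2\le\rho\,\hat s^TD\hat s$, we get $\|\hat z\|\le\kappa\rho$. The first equation of (2.5) now gives $\|\hat y\|\le\kappa\rho$, so $\nu\le\kappa\rho$ throughout.

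The vector $(\tilde\pi_i(c_i))$ also has norm at most $\kappa\rho$. For $0\le\alpha\le1$ and $\alpha\|\Delta x\|\le1$, Taylor's formula therefore yields

$$\Phi(x+\alpha\Delta x;s,z,\nu)\le\Phi(x;s,z,\nu)+\alpha\Phi'+\kappa\rho\alpha^2\|\Delta x\|^2 .$$

Thus a serious iteration has $\alpha\ge1/(\kappa\rho)$ and lowers $\Phi$ by at least $\|\Delta x\|^2/(\kappa\rho)$.

By Lemma 1, the changes of $s$ and $z$ never raise $\Phi$. The changes of $\nu$ raise it by at most $\kappa\rho$ in total. By (2.1) and (2.4), $\Phi\ge-K-K^2$. Initially $\Phi\le\kappa\rho$, as follows from (2.4), (DA3), $\sqrt p\,\delta\le K/\rho$ and

$$P(u)\le(\mu/\delta)(\delta-u)_++\tfrac12\rho(\delta-u)_+^2 .$$

Adding the decreases proves the lemma. □

**Lemma 3** *Under (DA1)–(DA3), a run of consecutive null iterations has length at most $2p$. The sum of $\|\Delta x\|^2$ over the run is at most $\kappa\rho^2$.*

*Proof.* By (2.5) and $\nu\ge\|\hat y\|$,

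$$\Phi'\le-\Delta x^TG\Delta x+\sum_i\big(\ell_i(c_i)-\tilde\pi_i(c_i)\big)(\hat s_i-c_i). \tag{2.7}$$

Call an index *bad* if its term in the sum is positive. Every null iteration has a bad index. We show that no index is bad more than twice in a run. During the run $x$ is fixed, so a variable that reaches its target stays there.

Drop the subscript of a bad index. Then $c<\mu/z$ and $\tilde\pi(c)=\pi(c)$. By (2.2), there are two cases.

- *$c\ge\delta$.* The number $\ell(c)-\pi(c)$ has the sign of $c-s$, so $c$ lies between $s$ and $\hat s$. Step 4 sets $s=c$. Afterwards $\ell(c)=\pi(c)=\tilde\pi(c)$, and the index is never bad again.
- *$c<\delta$.* Here $\ell(c)<\pi(c)$, so $\hat s<c<\delta$ and Step 4 sets $s=\delta$. If the index is bad a second time, then $\hat z=\ell(\hat s)\ge\ell(\delta)=\mu/\delta$, and Step 4 sets $z=\mu/\delta$. Afterwards $\ell=\pi$ on $(-\infty,\delta]$, and the index is never bad again.

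This proves the bound $2p$.

For a bad index with $c>s$, we have $0<\ell(c)-\pi(c)\le\mu/\delta$. For one with $c<s$, we have $0<\pi(c)-\ell(c)\le\pi(c)$. In both cases the first factor in (2.7) has modulus at most $M_i=2\mu/\delta+\rho(c_i)_-$, and $\|M\|\le\kappa\rho$. In a null iteration, (2.7) and the Cauchy-Schwarz inequality give

$$\|\Delta x\|^2\le\kappa\sum_{i\ \mathrm{bad}}M_i^2 .$$

Summation over the run completes the proof. □

The next lemma shows that three short directions bring all slacks and multipliers close to their targets.

**Lemma 4** *Assume (DA1)–(DA3). Let $k_1<k_2<k_3$ be iterations with $\|\Delta x\|\le\tau\le1$, and suppose that all other iterations between them are null. Then, at iteration $k_3$, the left-hand side of (2.6) is at most $\kappa\rho\tau$.*

*Proof.* Fix $i$, and put $u=c_i(x_{k_3})$ and $a=\sigma(u)$. Consider the numbers $c_i(x_k)$ for $k_1\le k\le k_3$, together with the values of $\hat s_i$ at $k_1,k_2,k_3$. Let $\eta_i$ be their largest distance from $u$. At most three different points $x_k$ occur, so $\|\eta\|\le\kappa\tau$. We now drop the subscript $i$.

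At $k_1$, the segment $[s,\hat s]$ contains $\sigma(\hat s)$. This point and all the slack targets are within $\eta$ of $a$. Hence $|s-a|\le\eta$ from iteration $k_1+1$ to $k_3$.

At $k_2$, the point $\sigma(\hat s)$ lies between $\mu/z$ and $\hat s$. Thus $[z,\hat z]$ contains $\ell(\sigma(\hat s))$, and

$$|\ell(\sigma(\hat s))-\mu/a|\le|\ell(\sigma(\hat s))-\ell(s)|+|\pi(s)-\pi(a)|\le3\rho\eta .$$

All the multiplier targets are within $\rho\eta$ of $\mu/a$. Hence $|z-\mu/a|\le3\rho\eta$ from iteration $k_2+1$ to $k_3$.

Now consider $k_3$. If $u\ge\delta-\eta$, then $|s-u|\le2\eta$ and $|\hat s-s|\le3\eta$, so

$$|\hat z-\pi(u)|\le|\ell(\hat s)-\ell(s)|+|\pi(s)-\pi(u)|\le5\rho\eta .$$

If $u<\delta-\eta$, all the numbers that define $\eta$ are below $\delta$. As in Lemma 3, iteration $k_1$ sets $s=\delta$ and iteration $k_2$ sets $z=\mu/\delta$. At $k_3$ we then have $\hat z=\pi(\hat s)$, and the same estimate holds.

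The lemma follows from these estimates and the identities

$$g=-A\Delta x,\qquad \nabla_xL(x,\hat y,\pi(c))=-G\Delta x+C^T(\hat z-\pi(c)).\qquad □$$

**Theorem 1** *Suppose that (DA1)–(DA3) hold, and put $N=\rho^4/\varepsilon^2$. Then Algorithm D stops within $\kappa N\min\{p,N\}$ iterations.*

*Proof.* Choose $\tau=\varepsilon/(\kappa\rho)\le1$ so that the conclusion of Lemma 4 implies (2.6). Call an iteration *short* if $\|\Delta x\|\le\tau$, and *long* otherwise.

By Lemma 2, there are at most $\kappa N$ long serious iterations. By Lemma 4, no three successive serious iterations are all short. Hence there are at most $\kappa N$ serious iterations.

Likewise, by Lemmas 3 and 4, a run of null iterations contains at most $\kappa N$ long ones and no three consecutive short ones. Its length is therefore at most $\min\{2p,\kappa N\}$. Multiplying the two bounds gives the result. □

**Corollary 1** *Take $\mu=\varepsilon/p$, $\delta=\varepsilon/\sqrt p$, $s_0=\sigma(c(x_0))$ and $z_0=\mu/s_0$, and suppose that (DA1) and (DA2) hold. Then Algorithm D stops within $\kappa\varepsilon^{-6}\min\{p,\varepsilon^{-6}\}$ iterations. With $\lambda=\pi(c(x))>0$, its output satisfies*

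$$\|\nabla_xL(x,y,\lambda)\|\le\varepsilon,\quad\|g\|\le\varepsilon,\quad\lambda^Tc_+\le\varepsilon,\quad\|C^Tc_-+\varepsilon A^Ty\|\le4K\varepsilon. \tag{2.8}$$

*Proof.* Here $\rho=1/\varepsilon$ and $\sqrt p\,\mu/\delta=1$, so Theorem 1 applies. By (2.1), $\lambda^Tc_+\le p\mu$ and $\|\varepsilon\lambda-c_-\|\le2\varepsilon$. Together with (2.6), these give (2.8). □

Thus either $\|c_-\|\le\sqrt\varepsilon$ and the output is an approximate K-K-T point, or the gradient of $\|c_-(x)\|$ is within $4K\sqrt\varepsilon$ of the range of $A^T$.

## 3. Global convergence of the primal-dual interior point method

We now combine Algorithm D with quasi-Newton trial steps. The outer iterates are denoted by $w^{(j)}$.

**Algorithm E.** Choose any $w^{(1)}$ with $s,z>0$ and any symmetric matrix $B$. Put $\beta=1+\|B\|_F$. For $j=1,2,\dots$, set $w=w^{(j)}$ and $r=\|r_0(w)\|$, and perform the following *stage*.

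*Step 1.* Make at most $j^3$ trials from $w$, each as follows.

(a) If $\|B\|_F>\beta j$, scale $B$ so that $\|B\|_F=\beta j$.

(b) Solve (1.2) with $\mu=r^2$ and $G=B+\theta I$. Take $\theta=0$ if this makes $J$ nonsingular, and otherwise any $\theta\in(0,r]$ that does.

(c) With $\alpha=\min\{1,\sqrt r/\|\Delta x\|\}$ and $\omega=\min\{\frac12,r\}$, define $\tilde w$ by

$$\tilde x=x+\alpha\Delta x,\quad \tilde y=\hat y,\quad \tilde s_i=\max\{\hat s_i,\omega s_i\},\quad \tilde z_i=\max\{\hat z_i,\omega z_i\}.$$

(d) Put $d=\tilde x-x$ and $q=\nabla_xL(\tilde x,y,z)-\nabla_xL(x,y,z)$. If $d\ne0$, apply the PSB update

$$B\leftarrow B+\frac{(q-Bd)d^T+d(q-Bd)^T}{d^Td}-\frac{d^T(q-Bd)}{(d^Td)^2}dd^T .$$

(e) If $\|r_0(\tilde w)\|\le2^{-j}$, set $w^{(j+1)}=\tilde w$ and end the stage.

*Step 2.* If no trial is accepted, run Algorithm D from $w$ with

$$\mu=\varepsilon=2^{-j},\qquad \delta=\min\Big\{\mu^2,\ \min_is_i,\ \mu/\max_iz_i\Big\}.$$

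Use any matrices $G$ with eigenvalues in a fixed compact subset of $(0,\infty)$. Call the output $w^{(j+1)}$. □

A rejected trial is an iteration with $\Lambda=O$, so the entire method is an instance of Algorithm I. If $A$ has full row rank, a suitable $\theta$ exists, because $\det J$ is a polynomial in $\theta$ that is nonzero for large $\theta$. The choice of $\delta$ makes $w$ admissible and gives $\rho\ge\mu^{-3}$.

We use the following assumptions.

**(G1)** The first derivatives of $f$, $g$ and $c$ are locally Lipschitz on $R^n$.

**(G2)** $A(x)$ has full row rank on the closure of the set of primal iterates.

**(G3)** Within each call of Algorithm D, the primal iterates are bounded.

If $m=0$, then (G2) is void and $\Phi$ never increases. In that case, (2.4) shows that (G3) holds whenever the functions $f+\sum_iP(c_i)$ have bounded level sets.

**Theorem 2** *Suppose that (G1)–(G3) hold. Then every stage of Algorithm E is finite. Every accumulation point $\bar x$ of $\{x^{(j)}\}$ satisfies $g(\bar x)=0$ and one of the following.*

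*(a) $c(\bar x)\ge0$, and along any subsequence tending to $\bar x$ there are $\lambda^{(j)}\ge0$ with*

$$\nabla_xL(x^{(j)},y^{(j)},\lambda^{(j)})\to0,\qquad \lambda_i^{(j)}\to0\ \text{ whenever }c_i(\bar x)>0. \tag{3.1}$$

*If the Mangasarian-Fromovitz condition holds at $\bar x$, these multipliers are bounded and $\bar x$ is a K-K-T point.*

*(b) $c(\bar x)_-\ne0$, and $\bar x$ is a K-K-T point of the problem of minimizing $\|c(x)_-\|^2$ subject to $g(x)=0$.*

*Proof.* For each call of Algorithm D, (DA1)–(DA3) hold with some $K$. The call is therefore finite by Theorem 1.

Put $\lambda^{(j)}=z^{(j)}$ if $w^{(j)}$ is an accepted trial. Otherwise put $\lambda^{(j)}=\pi(c(x^{(j)}))$, using the parameters of the call that produced $w^{(j)}$. The two acceptance tests give $g(x^{(j)})\to0$ and the first limit in (3.1).

Pass to a subsequence tending to $\bar x$, and suppose $c_i(\bar x)>0$. For accepted trials, $s_i\to c_i(\bar x)$ and $s_iz_i\to0$. For the other points, eventually $\lambda_i=\mu/c_i$. This proves the second limit in (3.1).

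Let $\bar x$ be feasible. If $(y^{(j)},\lambda^{(j)})$ is unbounded, normalization gives a nonzero pair $(y,\lambda)$ with $A^Ty+C^T\lambda=0$ at $\bar x$, where $\lambda\ge0$ is supported on the active constraints. The Mangasarian-Fromovitz condition excludes this. A convergent subsequence then supplies K-K-T multipliers.

Let $\bar x$ be infeasible. Accepted trials have $\|c_-\|\le\|c-s\|\to0$, so all late points of the subsequence come from Step 2. For these points $\rho\to\infty$, and (2.1) gives $\lambda^{(j)}/\rho\to c(\bar x)_-$. Divide the first relation in (3.1) by $\rho$. By (G2), $y^{(j)}/\rho$ converges to a vector $\bar y$ with

$$A(\bar x)^T\bar y+C(\bar x)^Tc(\bar x)_-=0 .$$

This is (b). □

Relation (3.1) is the approximate K-K-T condition of [1].

The rank assumption can be avoided by writing $g=0$ as $g\ge0$, $-g\ge0$. Then (3.1) holds for the original problem, with $y$ the difference of the two multiplier vectors. Alternative (b) becomes stationarity of $\|g\|^2+\|c_-\|^2$. The next section does not cover this reformulation.

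## 4. Superlinear convergence

Let $w^*$ be a K-K-T point. The assumptions of [17] take the following form for (1.1).

**(A1)** The second derivatives of $f$, $g$ and $c$ are Lipschitz near $x^*$.

**(A2)** The gradients of the equalities and the active inequalities are linearly independent at $x^*$.

**(A3)** $s^*+z^*>0$.

**(A4)** $H=\nabla_x^2L(w^*)$ is positive definite on the subspace orthogonal to the gradients in (A2).

Under these assumptions $\nabla r_0(w^*)$ is nonsingular [8]. For a trial in Step 1, put

$$\psi=\|(B-H)\Delta x\|/\|\Delta x\|,$$

where $B$ is the matrix used in (b), and $\psi=0$ if $\Delta x=0$. In this section, constants $\kappa$ may depend on the problem and on $\beta$, but not on $B$ or $j$.

**Lemma 5** *Assume (A1)–(A4). There are a neighborhood $U$ of $x^*$ and numbers $\bar r,\bar\psi\in(0,1)$ such that the following hold whenever $x\in U$, $s,z>0$ and $r=\|r_0(w)\|\le\bar r$.*

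*(1) $r/\kappa\le\|w-w^*\|\le\kappa r$.*

*(2) A trial from $w$ with $\psi\le\bar\psi$ has $\|\Delta w\|\le\kappa r$, $\alpha=1$ and*

$$\|\tilde w-w^*\|+\|r_0(\tilde w)\|\le\kappa(\psi+r)r. \tag{4.1}$$

*Proof.* If $x\to x^*$ and $r_0(w)\to0$, then $s\to s^*$ and the inactive multipliers tend to zero. By (A2), $w\to w^*$. Part (1) now follows from the nonsingularity of $\nabla r_0(w^*)$.

The matrix $J-\nabla r_0(w^*)$ consists of $B-H$ in its leading block and terms of order $r$. Also $\mu=r^2$ and $r_0(w)=\nabla r_0(w^*)(w-w^*)+O(r^2)$. Hence (1.2) gives

$$\|w+\Delta w-w^*\|\le\kappa\big((\psi+r)\|\Delta w\|+r^2\big).$$

For small $\bar\psi$ and $\bar r$, this implies $\|\Delta w\|\le\kappa r\le\sqrt r$, so $\alpha=1$. Since $s_i^*\ge0$,

$$|\tilde s_i-s_i^*|\le|\hat s_i-s_i^*|+\omega|s_i-s_i^*|,$$

and the same holds for $z$. As $\omega\le r$ and $r_0$ is locally Lipschitz, (4.1) follows. □

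The next lemma is proved in the Appendix.

**Lemma 6** *In the setting of Lemma 5, with $\bar r$ small enough, consider any trial in a stage $j$ with $\beta j\ge\|H\|_F$. Let $B$ and $B'$ be the matrices used in this trial and the next one. Then*

$$\|B'-H\|_F^2\le\|B-H\|_F^2-\psi^2+\kappa j\sqrt r. \tag{4.2}$$

**Theorem 3** *Suppose that (G1)–(G3) hold, and that some accumulation point $x^*$ of $\{x^{(j)}\}$ belongs to a K-K-T point $w^*$ satisfying (A1)–(A4). Then every sufficiently late stage of Algorithm E consists of one accepted trial. The damping matrices tend to $I$, and the whole sequence of iterates converges Q-superlinearly to $w^*$.*

*Proof.* Along a subsequence tending to $x^*$, the vectors $\lambda^{(j)}$ of Theorem 2 are bounded by (A2). Consider its points produced by Step 2. Since $\pi(u)\ge\mu/\delta\ge1/\mu$ for $u\le\delta$, they eventually satisfy $c_i>\delta$ for all $i$. Then $c_i\lambda_i=\mu$, and (2.6) gives $\|s-c\|\le\mu$ and $\|z-\lambda\|\le\mu$.

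Consequently there is $\kappa_1\ge2$ such that infinitely many $j$ satisfy

$$x^{(j)}\in U,\qquad \|r_0(w^{(j)})\|\le\kappa_12^{-j}. \tag{4.3}$$

By (4.1), there is $\psi_0>0$ such that, in every sufficiently late stage satisfying (4.3), a trial with $\psi\le\psi_0$ is accepted. If all $j^3$ trials of such a stage were rejected, summation of (4.2) would give

$$j^3\psi_0^2\le(2\beta j)^2+\kappa j^42^{-j/2}.$$

This is impossible for large $j$, so some trial is accepted. Whatever its value of $\psi$, it satisfies

$$\|\tilde x-x^*\|\le\kappa r+\sqrt r,\qquad \|r_0(\tilde w)\|\le2^{-j}.$$

Thus (4.3) holds for $j+1$. By induction, it holds for all $j$ from some $j_0$ on, and Step 2 is never used again. By Lemma 5, $w^{(j)}\to w^*$.

Now sum (4.2) over all trials from stage $j_0$ on:

$$\sum\psi^2\le(2\beta j_0)^2+\kappa\sum_{j\ge j_0}j^42^{-j/2}<\infty .$$

Hence $\psi\to0$, which is the Dennis-Moré condition, and only finitely many trials are rejected. Lemma 5 gives

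$$\frac{\|w^{(j+1)}-w^*\|}{\|w^{(j)}-w^*\|}\le\kappa(\psi+r)\to0 .$$

It remains to examine the damping. Eventually $\alpha=1$. If $z_i^*>0$, then $\Delta z_i/z_i\to0$, so $z_i$ is eventually undamped. Moreover,

$$\frac{\Delta s_i}{s_i}=\frac{\mu}{s_iz_i}-1-\frac{\Delta z_i}{z_i}\ge-1-o(1).$$

Whenever $s_i$ is damped, its factor is $(1-\omega)s_i/|\Delta s_i|\ge1-o(1)$. The case $s_i^*>0$ is symmetric, and by (A3) there is no other case. □

## 5. The roles of component-wise damping and of the slacks

### 5.1. The Wächter-Biegler example

Consider the following instance from [15], with $n=1$ and $m=0$:

$$f(x)=x,\qquad c_1(x)=x^2-1,\qquad c_2(x)=x-\tfrac12. \tag{5.1}$$

Its feasible set is $[1,\infty)$. Part (1) below is the failure found in [15], and we include the short argument.

**Proposition 1** *(1) Suppose that Algorithm I applies one factor to all of $(x,s)$ in (5.1). If initially $x<-1$ and $0<s_1\le c_1(x)$, then $x_k<-1$ for all $k$.*

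*(2) From every starting point with $s,z>0$ and every initial matrix, Algorithm E converges Q-superlinearly to the solution of (5.1).*

*Proof.* (1) For every $t$ between $0$ and the step size,

$$c_1(x+t\Delta x)-(s_1+t\Delta s_1)=(1-t)(c_1(x)-s_1)+t^2\Delta x^2\ge0 .$$

Thus $c_1\ge s_1>0$ along the whole path, which cannot reach $x=-1$.

(2) The function $f+P(c_1)+P(c_2)$ is coercive, so (G1)–(G3) hold. By the proof of Theorem 2, the outer iterates satisfy $2x\lambda_1+\lambda_2\to1$.

Suppose that $|x^{(j)}|\ge2$ infinitely often. For such points from Step 2, $2x\lambda_1=2x\mu/(x^2-1)\to0$, while $\lambda_2\to0$ for $x\ge2$ and $\lambda_2\to\infty$ for $x\le-2$. For accepted trials, $c-s\to0$ eventually forces $x\ge2$, $s_1\ge x$ and $s_2\ge1$, so $2xz_1+z_2\to0$. Each case is a contradiction. Hence the outer iterates are bounded.

The derivative of $\frac12\|c_-\|^2$ is

$$x-\tfrac12\ \ (x\le-1),\qquad 2x^3-x-\tfrac12\ \ (-1\le x\le\tfrac12),\qquad 2x(x^2-1)\ \ (\tfrac12\le x<1).$$

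It is negative in each range, so alternative (b) of Theorem 2 cannot occur. Condition (A2) holds at every feasible point. The only K-K-T point is $x^*=1$, $z^*=(\frac12,0)$, and it satisfies (A1)–(A4). Theorem 3 applies. □

### 5.2. Dependence on the dimension

Lower bounds of order $n^{1/3}$ are known for long-step methods in linear programming [13]. The next example shows that feasible path-following needs that many steps even when the norms and Lipschitz constants of the problem are bounded. Its Hessian is an M-matrix, and the exponent matches Vladu's upper bound [14] for that class.

Fix $\Gamma\ge1$ and an integer $l\ge4$. Put $N=\lceil32\Gamma l^3\rceil$, $n=1+N+l$ and $b_j=1+j/l$. For $x=(h,u,v)\in R\times R^N\times R^l$, minimize

$$f(x)=\frac12h^2+\frac12\sum_{i=1}^N\Big(u_i-\frac h{\sqrt N}\Big)^2+\frac12\sum_{j=1}^l\Big(v_j-\frac{h-b_j}{\sqrt l}\Big)^2$$

over $x\ge0$. The Hessian is $T^TT$ for a triangular matrix with $\|T\|,\|T^{-1}\|\le1+\sqrt2$, so its eigenvalues lie in $[1/6,6]$. The solution has $h^*=\sum_jb_j/(2l)\le13/16$.

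**Proposition 2** *The central path of this problem contains a point $x_0$ with $h=2$ and $\|x_0\|<5$. Consider a polygonal path from $x_0$ all of whose points satisfy*

$$x>0,\qquad z=\nabla f(x)>0,\qquad \max_ix_iz_i\le\Gamma\min_ix_iz_i .$$

*To come within $3/16$ of $x^*$, the path needs at least $l/3=\Omega((n/\Gamma)^{1/3})$ segments. Algorithm D, with $G=\nabla^2f$ and the parameters of Corollary 1 for a suitable fixed $\varepsilon$, does so from $x_0$ in a number of iterations bounded independently of $n$.*

*Proof.* The gradient is given by

$$z_{u_i}=u_i-\frac h{\sqrt N},\qquad z_{v_j}=v_j-\frac{h-b_j}{\sqrt l},\qquad z_h=h-\frac{\sum_iz_{u_i}}{\sqrt N}-\frac{\sum_jz_{v_j}}{\sqrt l}.$$

If $z>0$, some $i$ therefore satisfies

$$z_{u_i}<h/\sqrt N,\qquad u_i<2h/\sqrt N,\qquad u_iz_{u_i}<2h^2/N. \tag{5.2}$$

On the central path, $h$ thus tends to infinity with $\mu$ and so takes the value $2$. At that point $\mu<8/N$, every $u_i<4/\sqrt N$ by symmetry, and $v_j\le1/\sqrt l+\sqrt\mu\le2/\sqrt l$. Hence $\|x_0\|<5$.

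Along the polygonal path, $h$ must cover $[1,2]$. If one segment covers a subinterval of length $3/l$, it passes through $h=b_j\pm1/l$ for some $j$. We have $v_j>l^{-3/2}$ at the upper of these two points and $v_j>0$ at the lower. At their midpoint, $z_{v_j}=v_j>l^{-3/2}/2$. With (5.2), this gives $1/(4l^3)<8\Gamma/N$, contrary to the choice of $N$. The lower bound follows.

For Algorithm D, monotonicity of $\Phi$, (2.1), (2.4) and $P(0)=3\mu/2$ give $f(x_k)-\|x_k\|\le f(x_0)+2$. Hence $K$ can be chosen independently of $n$ and $\varepsilon$. By strong convexity and (2.8), the output satisfies

$$\tfrac16\|x-x^*\|^2\le\varepsilon\|x-x^*\|+\lambda^Tx_++\|z^*\|\,\|x_-\|\le\kappa\varepsilon,$$

with $\kappa$ independent of $n$. A fixed $\varepsilon$ therefore suffices. □

### 5.3. Necessity of the slack form

In [17] the constraints are $g(x)=0$ and $x\ge0$, and $x$ itself is kept positive. The Newton direction again satisfies $A\Delta x=-g$. In that form, no damping rule has the guarantee of Theorem 2.

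**Proposition 3** *Let $g_1(x)=6x_1+x_2-7$ and $g_2(x)=x_1+1-2\exp(-g_1(x))$. The Jacobian is nonsingular everywhere, and the only stationary point of $\|g\|^2$ on $x\ge0$ is the solution $(1,1)$. Nevertheless, if $x>0$ and $x_2\ge10$, then every Newton step damped by component-wise factors in $[0,1]$ again has $x_2\ge10$.*

*Proof.* The Jacobian has determinant $-1$. With $\xi=g_1+2g_2\exp(-g_1)$, the gradient of $\frac12\|g\|^2$ is $(6\xi+g_2,\xi)$. At a stationary point it is nonnegative and complementary to $x$.

Suppose $\xi=0$. If $g_2>0$, then $x_1=0$ and $g_1<0$, which gives $g_2<0$, a contradiction. Thus $g=0$.

Suppose $\xi>0$. Then $x_2=0$, and $x_1>0$ because $\xi<0$ at the origin. Hence $g_2=-6\xi<0$ and so $g_1>0$. This gives $x_1>7/6$ and $g_2>x_1-1>0$, a contradiction.

Finally, the full Newton point is

$$\hat x_1=2(1+g_1)\exp(-g_1)-1,\qquad \hat x_2=7-6\hat x_1 .$$

If $x>0$ and $x_2\ge10$, then $g_1>3$. Hence $\hat x_1<-1/2$ and $\hat x_2>10$, which proves the claim. □

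## Appendix: Proof of Lemma 6

We use the argument of [3] in the form given in [17]. The scaling in Step 1(a) is the projection onto a Frobenius ball containing $H$, so it does not increase the distance to $H$. This settles the case $d=0$.

Let $d\ne0$, and put $E=B-H$, $\Pi=I-dd^T/d^Td$ and $\zeta=q-Hd$. Since $\|d\|\le\sqrt r$ and $\|w-w^*\|\le\kappa r$, assumption (A1) gives $\|\zeta\|\le\kappa\sqrt r\,\|d\|$. The updated matrix $B_+$ satisfies

$$B_+-H=\Pi E\Pi+\frac{\zeta d^T+d\zeta^T}{d^Td}-\frac{d^T\zeta}{(d^Td)^2}dd^T .$$

As $d$ is parallel to $\Delta x$,

$$\|\Pi E\Pi\|_F^2\le\|E\Pi\|_F^2=\|E\|_F^2-\psi^2 .$$

Therefore

$$\|B'-H\|_F\le\|B_+-H\|_F\le\big(\|E\|_F^2-\psi^2\big)^{1/2}+\kappa\sqrt r .$$

Squaring and using $\|E\|_F\le2\beta j$ and $r\le1$, we obtain (4.2). □
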